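# Exact Assignment in Polylogarithmic Parallel Time and Near-Linear Work for Arbitrary Costs Perturbed by Slight Noise and a Few Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel algorithm for the $n\times n$ assignment problem is described and given a smoothed analysis. An arbitrary matrix with entries in $[0,1]$ receives independent Gaussian noise of standard deviation $\sigma\le 1/\sqrt{\ln n}$, except at about $\sigma n$ random positions, where the standard deviation is 1. The perturbed problem is solved exactly in time $(\sigma^{-1}\log n)^{O(1)}$ on $n^2$ processors, with high probability and in expectation. When $1/\sigma$ is polylogarithmic, so is the time, and the work is nearly linear in the size of the input. For plain Gaussian noise with $\sigma\le1$, the time is $\exp(O(\sqrt{\log n}/\sigma))$. The analysis rests on a stability theorem for the optimal dual variables.

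**Key Words and Phrases:** Assignment, augmenting paths, parallel algorithms, smoothed analysis

## 1. *Introduction*

Given an $n\times n$ cost matrix $c$, the assignment problem asks for a pairing of rows with columns of minimum total cost. A pairing is optimal exactly when there are dual variables $u_i,v_j$ such that the reduced costs

$$c_{ij}-u_i-v_j \tag{1}$$

are nonnegative and vanish on the pairs.

Balas, Miller, Pekny, and Toth [1] parallelized the shortest augmenting path method by using many disjoint paths at once. In one of their experiments with 14 processors, the speedup reached 10 but fell to 1.49 on the last few dozen assignments, where paths are long and collide. This raises the question of whether the whole computation, including its end, admits nearly linear speedup on very many processors. One would like an answer for structured costs as well as purely random ones.

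The known general methods give up work, time, or exactness. Algebraic algorithms [13, 17] take polylogarithmic time for polynomially bounded integer costs, but they evaluate determinants, and their work grows with the cost range. For such costs, the interior point method of van den Brand et al. [4] uses $\tilde O(n^2)$ work and $\tilde O(\sqrt n)$ time. Auction algorithms [15] find a $(1-\varepsilon)$-approximate maximum weight matching, with work per arc and time both polynomial in $1/\varepsilon$ and $\log n$.

We study the question through the smoothed analysis of Spielman and Teng [19], which Brunsch et al. [5] applied to the sequential shortest augmenting path method. Let $n\ge3$, let $c^0\in[0,1]^{n\times n}$ be arbitrary, and let the $Z_{ij}$ be independent standard normal variables. We consider two models.

**(A)** *Noise with outliers.* Here $0<\sigma\le1/\sqrt{\ln n}$. Independently for each entry, $c_{ij}=c^0_{ij}+Z_{ij}$ with probability $\sigma/n$, and $c_{ij}=c^0_{ij}+\sigma Z_{ij}$ otherwise.

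**(B)** *Plain noise.* Here $0<\sigma\le1$ and $c_{ij}=c^0_{ij}+\sigma Z_{ij}$.

The machine is a PRAM with unit-cost arithmetic on real numbers.

THEOREM 1. *There is a deterministic algorithm using $n^2$ processors which, given the model, $\sigma$, and $c$, always returns an optimal assignment for $c$ and optimal dual variables. For every $c^0$, with probability $1-O(n^{-5})$ and in expectation, its running time is*

$$(\sigma^{-1}\log n)^{O(1)}\ \text{ in model (A)},\qquad \exp\big(O(\sqrt{\log n}/\sigma)\big)\ \text{ in model (B)}.$$

*The implied constants are absolute.*

For example, take $\sigma=(\ln n)^{-10}$ in model (A). A vanishing fraction of the rows contain an outlier, and the largest change in the cost of any assignment has expectation $O(\sigma n\sqrt{\log n})=o(n)$. Yet the perturbed problem is solved exactly in polylogarithmic time and $\tilde O(n^2)$ work, whatever the structure of $c^0$. In model (B), the time is $n^{o(1)}$ when $\sigma\sqrt{\log n}\to\infty$. We know of no earlier smoothed analysis of this problem giving subpolynomial time with $n^{2+o(1)}$ work. The exponents in our bounds are very large, and we make no claim about practical speed.

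The algorithm combines cost scaling [10], deletion of arcs of large reduced cost [20], and contraction of nodes of degree two [12]. The usual worst-case estimate allows errors of size $\varepsilon$ to move the dual variables by $n\varepsilon$. Our main step is to show that, after contraction, the factor $n$ can be replaced by a quantity of the form of the time bounds above. The idea that a few random edges make a graph expand appears, for undirected graphs, in [14]. Here the graph is directed and is itself selected by the optimization.

Section 2 states the algorithm, and Section 3 supplies its augmenting path phase. Sections 4 and 5 describe the distribution and shape of the optimal basis. Section 6 proves the stability theorem, and Section 7 derives Theorem 1.

## 2. *The Algorithm*

Put $K=5\sqrt{\ln n}/\sigma$ and

$$\kappa=\lceil K\ln^3n\rceil\ \text{ in model (A)},\qquad \kappa=\lceil e^{2K}\rceil\ \text{ in model (B)},\qquad \Lambda=\kappa^{15}.$$

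We shall prove a time bound of $\kappa^{O(1)}$. We may assume that $n$ is large and $\kappa\le n$, since otherwise a sequential $O(n^3)$ algorithm suffices. Then $\kappa\ge K\ln^3n$ in both models.

Consider a bipartite graph, possibly with parallel arcs, that has one more column than rows. Call it *flexible* if, for each column $j$, some matching covers all rows and avoids $j$. For column prices $v$, let $u_i$ be the minimum of $c_{ij}-v_j$ over the arcs of row $i$, and let $s_{ij}(v)$ be the reduced cost (1). An arc is *tight* if its reduced cost is zero.

We call $v$ *$\varepsilon$-balanced* if the arcs with $s_{ij}(v)\le\varepsilon$ form a flexible graph, and *balanced* if this holds with $\varepsilon=0$. Write $\operatorname{osc}v=\max_jv_j-\min_jv_j$.

LEMMA 1. *A flexible graph has a balanced vector, unique up to an additive constant. If its tight arcs contain no cycle, they form a spanning tree in which every row has degree two.*

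PROOF. Suppose there are $k$ columns. The transportation problem with supplies 1 and demands $(k-1)/k$ is feasible, as one sees by averaging $k$ matchings. Take optimal primal and dual solutions. Appending a row with all entries $1/k$ makes the primal solution doubly stochastic. By Birkhoff's theorem, its support contains a matching avoiding any prescribed column. Hence the dual prices are balanced.

For any balanced $v$, the cheapest matching avoiding $j$ costs $\sum_i u_i+\sum_l v_l-v_j$. This determines the differences of prices. Finally, each row of a flexible graph has degree at least two, so there are at least $2k-2$ tight arcs on $2k-1$ nodes. □

Conversely, such a tree is flexible: match each row to its neighbor farther from $j$. These trees are essentially the alternating bases of [2]; see also [7].

Set row $n$ aside, and let $v^*$ be balanced for the other $n-1$ rows. Almost surely its tight arcs form a tree. The algorithm maintains prices with $\operatorname{osc}(v-v^*)\le\eta$ and halves $\eta$ at each stage.

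```
begin
  v := 0;  η := 2 ln n
  loop
    * * * Phase 1: prune * * *
    E := {(i,j) : i < n, s_ij(v) ≤ 2η}
    call a row decided if it has exactly two arcs in E
    * * * Phase 2: contract * * *
    merge the columns joined by decided rows into classes
    keep one price in each class, and reset the others so that
      the two arcs of each decided row have equal c_ij − v_j
    if all rows i < n are decided then leave the loop
    G := the graph of undecided rows against classes,
      with the arcs of E and costs s_ij(v)
    * * * Phase 3: augment * * *
    find an (η/Λ^22)-balanced vector p for G
    add to each v_j the value of p on its class;  η := η/2
  end loop
  assign row n to a column j minimizing c_nj − v_j
  assign the other rows within the tree E, avoiding j
end
```

The answer is checked against (1). If a step or the check fails, or the time exceeds the bound of Section 7, a sequential algorithm is run instead.

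## 3. *The Augmenting Path Phase*

We use the following consequence of Haeupler, Hershkowitz, and Saranurak [11, Theorem 3.1]. Take a digraph with $m$ arcs of positive integer length, two sets of nodes, and a bound $k$. In deterministic time $(k\log m)^{O(1)}$ on $m$ processors, one can find arc-disjoint paths of length at most $k$ from the first set to the second, whose number is a $(k\log m)^{-O(1)}$ fraction of the maximum.

The same holds for node-disjoint paths: replace each length $l$ by $2l-1$ and each node by an arc of length 1. Deleting the paths found and repeating reduces the maximum geometrically. Thus a *maximal* node-disjoint family is obtained within a bound of the same form.

LEMMA 2. *Let $G$ be flexible, with at most $n^2$ arcs, and let $\Gamma$ be a positive integer. Suppose the costs $w$ lie in $[0,\Gamma\varepsilon]$, every row has minimum cost zero, and every $\varepsilon$-balanced vector has oscillation at most $\Gamma\varepsilon$. Then an $\varepsilon$-balanced vector can be found in time $(\Gamma\log n)^{O(1)}$ on $n^2$ processors.*

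PROOF. Put $\alpha=\varepsilon/4$, $k=4\Gamma+3$, and $\zeta=\alpha/k$. Obtain working costs by rounding $w$ down to multiples of $\zeta$. Fix a column $o$. Start with an empty matching $M$ and zero row and column variables $u,p$. An unmatched node other than $o$ is *free*.

Direct unmatched arcs from rows to columns, with their reduced costs as lengths. Direct matched arcs backward, with length zero. While a free row remains, perform the following round.

1. Add $\zeta$ to the working cost of each unmatched arc.
2. Find a maximal family of disjoint paths of length at most $\alpha$ from free rows to free columns. Augment along them, and lower $p_j$ by $\alpha$ at each of their columns.
3. Let $d$ be the distance from the remaining free rows, capped at $\alpha$. Raise each $u_i$ by $\alpha-d(i)$ and lower each $p_j$ by $\alpha-d(j)$.

The price reduction in step 2 follows [10], and step 3 is a simultaneous dual update in the manner of [1]. Once matched arcs are contracted, all lengths are positive multiples of $\zeta$. A round therefore takes time $(k\log n)^{O(1)}$.

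Reduced costs stay nonnegative. On $M$ they are at most $2\alpha$, since step 2 establishes this for new arcs and step 3 does not change them. After step 2, a path of length less than $\alpha$ cannot enter any of the augmenting paths. By maximality it cannot reach a free column. So after $t$ rounds, free rows have $u_i=t\alpha$ and free columns have $p_j=0$.

Let $w'$ be the working costs with the arcs of $M$ lowered until they are tight. As long as step 1 has been performed at most $k$ times, $w-3\alpha\le w'\le w+\alpha$. A vector $p'$ balanced for $w'$ is then $\varepsilon$-balanced for $w$, so $\operatorname{osc}p'\le\Gamma\varepsilon$.

Suppose row $i$ is free after $t\le k$ rounds. Let $u'$ be the row variables for $p'$, and $M'$ a matching avoiding $o$ that is tight for them. The symmetric difference of $M$ and $M'$ contains a path from $i$ to a free column $j$. Its $w'$-cost on $M'$ minus its $w'$-cost on $M$ is at least $u_i+p_j=t\alpha$. It is also at most $u'_i+p'_j\le\alpha+\Gamma\varepsilon$. Hence $t\le4\Gamma+1$, and all rows are matched within $k-1$ rounds.

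Perform step 1 once more and form $w'$. Let $d(j)$ now be the distance from column $j$ to $o$, which is finite by flexibility. The vector $p-d$ is balanced for $w'$, since $M$ stays tight and every column has a tight alternating path to $o$. It is therefore $\varepsilon$-balanced for $w$. Since $\operatorname{osc}p\le2k\alpha$, we get $\max d\le\Gamma\varepsilon+2k\alpha=O(k^2\zeta)$. Thus $O(k^2)$ Bellman–Ford iterations compute $d$. □

## 4. *The Distribution of the Optimal Basis*

From now on, *with high probability* (w.h.p.) means with failure probability $O(n^{-C})$ for every fixed $C$, uniformly in the other parameters. We often use Chernoff's bound in the following form: a sum of $[0,1]$-valued variables whose conditional means total at most $m$ exceeds $2m+x$ with probability at most $e^{-x}$.

As in [8], we first modify the normal density. Continue its logarithm along the tangent lines beyond $\pm5\sqrt{\ln n}$, and renormalize. This changes the law of the matrix by $O(n^{-10})$ in total variation, so it suffices to analyze the modified model.

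The density $f_{ij}$ of $c_{ij}$ now has a $K$-Lipschitz logarithm. Let $F_{ij}$ be the distribution function and $r_{ij}=f_{ij}/(1-F_{ij})$ the hazard rate. Integrating the Lipschitz bound gives $f_{ij}\le K\min(F_{ij},1-F_{ij})$. Hence $\ln F_{ij}$ is $K$-Lipschitz and $\ln r_{ij}$ is $2K$-Lipschitz.

In Sections 4–6, $v$ denotes $v^*$, with row variables $u$ and reduced costs $s$. Let $\rho$ be the column of largest price, and normalize $v_\rho=0$. Name each row after its partner in the tight matching avoiding $\rho$. Row $a$ then has tight arcs to column $a$ and to one other column $\pi(a)$.

We view an arc $(a,j)$ with $j\ne a$ as a *step* $a\to j$. The steps $a\to\pi(a)$ form a tree directed toward $\rho$, and a *tree path* is a directed path in it. All other steps are *extra*.

LEMMA 3. *Given $\rho$ and the matching, the density of $(\pi,u,v)$ is proportional to*

$$\prod_{a\ne\rho}\Big[r_{aa}(u_a+v_a)\,r_{a\pi(a)}(u_a+v_{\pi(a)})\prod_j\big(1-F_{aj}(u_a+v_j)\big)\Big] \tag{2}$$

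*on the set where $\pi$ is a tree and $v_j<0$ for $j\ne\rho$. Given all these data, the reduced costs of the extra steps are independent, and*

$$\Pr(s_{aj}>x)=\exp\Big(-\int_0^x r_{aj}(u_a+v_j+y)\,dy\Big). \tag{3}$$

PROOF. The data describe the optimal basis exactly when $c_{aj}=u_a+v_j$ on its arcs and $c_{aj}>u_a+v_j$ elsewhere. The map from $(u,v)$ to the $2n-2$ basic costs is linear and unimodular. Integrating out the other costs gives (2), and conditioning on the inequalities gives (3). □

Conditioning on an optimal basis goes back to [9]. Versions of (2) for identically distributed costs appear in [3, 16]. Below, $r_{aj}$ without an argument means $r_{aj}(u_a+v_j)$.

LEMMA 4. *There are a probability measure $\mu$ on the columns and a division of the rows into open and closed ones, both determined by $\rho$, the matching, $u$, and $v$, such that w.h.p.:*

1. *$\sum_jr_{aj}\le K\ln^2n$ for every row $a$;*
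2. *$\mu(\rho)\ge1/n$, and $r_{aj}\ge\mu(j)/\kappa$ for every open $a$ and every $j$;*
3. *no tree path has $\kappa$ consecutive closed rows.*

PROOF. Given the other data in (2), the $u_a$ are independent. The logarithmic derivative of the density of $u_a$ at $x$ is at most $4K-\sum_jr_{aj}(x+v_j)$. If this sum exceeds $K\ln^2n$ at $x$, it exceeds $e^{-2}K\ln^2n$ throughout $[x-1/K,x]$. The density at $x$ is then at most $\exp(4-e^{-2}\ln^2n)$ times the density at $x-1/K$. Integrating proves part 1.

*Model (A).* Call an entry irregular if it lies outside $[-5,6]$. This has probability at most $1/(10n)$, so w.h.p. there are at most $n/4$ irregular entries. Since

$$v_a\ge c_{aa}-c_{a\rho}, \tag{4}$$

the set $B=\{j:v_j\ge-11\}$ then has at least $3n/4$ members. Each row has a regular entry in $B$, so $u_a\le17$.

Let $\mu$ be uniform on $B$, which contains $\rho$, and call $a$ open if $u_a\ge-5$. For open $a$ and $j\in B$ we have $|u_a+v_j|\le17$. The outliers therefore give $r_{aj}\ge f_{aj}(u_a+v_j)=\Omega(\sigma/n)$, which proves part 2.

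Both tight entries of a closed row are irregular. So $\kappa$ consecutive closed rows yield a path of $2\kappa$ irregular arcs in the bipartite graph. The expected number of such paths is at most $n\,10^{-2\kappa}$.

*Model (B).* Let $f$ and $F$ be the density and distribution function of the noise. Define $u_0$ by $\sum_jF(u_0+v_j)=1/10$. Put $\mu(j)=10F(u_0+v_j)$, which is largest at $\rho$, and call $a$ open if $u_a\ge u_0$.

Where $F\le1/10$, the argument is at most $-\sigma$. There $(\ln f)'\ge1/\sigma$, and so $F\le\sigma f\le f$. Since $f$ is log-concave, hazard rates are nondecreasing. For open $a$ this gives

$$r_{aj}\ge f_{aj}(u_0+v_j)\ge e^{-K}f(u_0+v_j)\ge e^{-K}\mu(j)/10\ge\mu(j)/\kappa .$$

The conditional density of $u_a$ is proportional to $g(x)S(x)$. Here $g(x)=f_{aa}(x+v_a)f_{a\pi(a)}(x+v_{\pi(a)})$, and $S(x)\le1$ is the product of the remaining factors $1-F_{aj}(x+v_j)$. Because $c^0\ge0$, we have $F_{aj}\le F$, and $(\ln g)'\ge1/\sigma$ below $u_0$. The integral of $gS$ below $u_0$ is thus at most $\sigma g(u_0)$. On $[u_0,u_0+1/K]$ we have $g\ge e^{-2}g(u_0)$ and $S\ge1-e/10$.

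Hence, given the tree and $v$, rows are open independently, each with probability $\Omega(1/(K\sigma))=\Omega(1/\sqrt{\ln n})$. A union bound over starting columns proves part 3. □

The two models need no longer be distinguished. By (3) and Lemma 4, for $0\le x\le1/K$,

$$\sum_{j\ne a,\pi(a)}\Pr(s_{aj}\le x)\le\kappa x, \tag{5}$$

$$\Pr(s_{aj}\le x)\ge1-\exp(-x\mu(j)/\kappa^2)\qquad\text{for open }a. \tag{6}$$

Inequality (6) holds trivially for $j=a$ and $j=\pi(a)$ too.

## 5. *The Shape of the Tree*

The matrix $c^0$ can make the tree very uneven. We show that every long path nevertheless contains a node into which a substantial amount of $\mu$-mass drains. Let $D_R(x)$ be the set of nodes that reach $x$ in fewer than $R$ tree steps. We first treat the random trees studied in [6].

LEMMA 5. *Take at most $n$ nodes, a root $o$, and a probability measure $\mu$ with $\mu(o)\ge1/n$. Let the other nodes choose parents independently from $\mu$, conditioned on forming a tree. For each integer $R\ge1$ there is a $\beta\in(0,\infty]$ with the following property. Call $x$ rich if $\mu(D_{2R}(x))\ge\beta$. Then w.h.p.:*

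1. *every tree path with $\kappa^8R$ nodes contains a rich node;*
2. *there are at least $1/(\kappa^8\beta)$ disjoint tree paths with $R$ nodes that start at rich nodes.*

PROOF. By the weighted form of Cayley's formula, independent choices form a tree with probability $\mu(o)\ge1/n$. We may therefore drop the conditioning. Each newly revealed parent is then an independent *sample* from $\mu$. Define

$$m(t)=\mu(o)+\sum_{x\ne o}\mu(x)\min\{1,t\mu(x)\},\qquad t_0=\kappa^3R.$$

The function $m$ is continuous, piecewise linear, and nondecreasing, and $m(2n)\ge1/2$.

*Case 1:* $m(t_0)\ge1/(20R)$. Then $q_0=\sum_x\mu(x)^2\ge1/(\kappa^4R^2)$. Among $t_0$ samples, the number $X$ of equal pairs has mean $\binom{t_0}{2}q_0$ and variance at most $\mathbb EX+t_0^3q_0^{3/2}$. By Chebyshev's inequality, $\Pr(X=0)\le1/2$. A path with $\kappa t_0+1$ distinct nodes thus exists with probability at most $n2^{-\kappa}$. Take $\beta=\infty$.

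*Case 2:* $m(t_0)<1/(20R)$. The function $m$ reaches $1/(10R)$ before $t=2n$. Integrating $tm'(t)$ against $d\ln t$, we find $t\ge t_0$ with $m(t)\le1/(10R)$ and $tm'(t)\ge1/(20R\ln n)$.

Call $x$ *light* if $x\ne o$ and $\mu(x)\le1/t$, and put $q=\sum_{x\text{ light}}\mu(x)^2$. The other nodes have total mass at most $1/(10R)$, and

$$\frac1{20R\ln n}\le tq\le\frac1{10R}. \tag{7}$$

We need two facts about samples. First, call $R$ samples *massive* if all are light and their masses sum to at least $1/(\kappa t)$. They are all light with probability at least $0.9$. Given this, the sum $X$ of their masses has $\mathbb EX\ge1/(20t\ln n)$ and $\mathbb EX^2\le(\mathbb EX)^2+\mathbb EX/t$. By the Paley–Zygmund inequality, the samples are massive with probability $\Omega(1/\ln n)$.

Second, among $k$ samples, the light values have total mass at most $2kq+\kappa/t$, except with probability $e^{-\kappa}$. While this bound holds, it also bounds the chance that the next sample repeats a light value. Thus, except with probability $2e^{-\kappa}$, the number of such repeats is

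$$O(k^2q+\kappa k/t+\kappa). \tag{8}$$

Put $k_1=\lceil\kappa^5t/R\rceil$ and $\beta=1/(2k_1)$. We claim that w.h.p. every massive path ends at a rich node.

Fix a starting node and reveal its path $P$ of $R$ nodes. Suppose they are distinct and massive, and let $x$ be the last one. Run probes from independent starting nodes drawn from $\mu$. A probe follows parents until it has visited $R$ nodes, or meets $P$, a node that is not light, or a node already probed. Until $P$ is met, the visited nodes are independent samples.

One of the first $k=\lceil\kappa^2t\rceil$ samples lies in $P$, except with probability $e^{-\kappa}$. By (7) and (8), the number of probes begun by then is $O(k/R+k^2q+\kappa k/t+\kappa)$, which is at most $k_1$, except with probability $O(e^{-\kappa})$. So with probability $1-O(e^{-\kappa})$, one of the first $k_1$ starting nodes lies in $D_{2R}(x)$.

On the other hand, for any choice of parents under which $x$ is not rich, those starting nodes all miss $D_{2R}(x)$ with probability at least $1/2$. Hence $x$ fails to be rich with probability $O(e^{-\kappa})$. A union bound proves the claim.

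Part 1 follows, since w.h.p. every path with $\kappa^2R+1$ nodes has a massive group among its last $\kappa^2$ groups of $R$ nodes.

For part 2, draw $b=\lfloor t/(\kappa R)\rfloor\ge\kappa^2$ groups of $2R$ samples. Use each group as a starting node and its successive parents, for as long as the samples are light and new. W.h.p. $\Omega(b/\ln n)$ groups have a massive first half and a light second half. By (7) and (8), only $O(b/\kappa)$ groups contain a repeated light value. This leaves at least $b/\kappa\ge1/(\kappa^8\beta)$ disjoint paths with $2R$ nodes, each with a rich $R$th node. □

We now return to the tree $\pi$ of the optimal basis.

LEMMA 6. *For each integer $R\ge1$, w.h.p. there is a $\beta\in(0,\infty]$ with the following property. Call a column $x$ rich if $\mu(D_{\Lambda R}(x))\ge\beta$. Then every tree path with $\Lambda R$ nodes contains a rich column, and there are at least $1/(\Lambda\beta)$ disjoint tree paths with $R$ nodes that start at rich columns.*

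PROOF. Condition on $\rho$, the matching, $u$, and $v$, subject to parts 1 and 2 of Lemma 4. By (2), rows choose parents independently with probabilities $r_{aj}/\sum_lr_{al}$, conditioned on forming a tree. For an open row these probabilities are at least $\mu(j)/\kappa^2$. We can therefore generate its choice as follows. With probability $\kappa^{-2}$ it *jumps* to a sample from $\mu$, and otherwise it uses a residual distribution.

Let $\mathcal F$ be the forest of steps that are not jumps. Given $\mathcal F$, its components form a tree as in Lemma 5, each component having its $\mu$-mass.

By Cayley's formula, the probability of $\mathcal F$ is proportional to the product of its step and jump probabilities, times the mass of the component of $\rho$. The last factor lies in $[1/n,1]$, so omitting it changes probabilities by a factor of at most $n$. Without it, Wilson's theorem [21] applies: the path in $\mathcal F$ from a given node is distributed as the loop erasure of the Markov chain stopped at a jump or at $\rho$.

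This chain survives $\kappa^3$ visits to open rows with probability at most $e^{-\kappa}$. Together with part 3 of Lemma 4, this shows that w.h.p. every directed path in $\mathcal F$ has at most $\kappa^5$ nodes.

Apply Lemma 5 to the components. The root of a rich component is a rich column, since $2\kappa^5\le\Lambda$. A tree path with $\Lambda R$ nodes passes through the roots of at least $\kappa^8R$ consecutive components. Finally, disjoint paths of components give disjoint paths of columns. □

## 6. *Stability of the Dual Variables*

Cheap extra steps connect the long paths of the tree into an expander.

LEMMA 7. *For each integer $L\ge\Lambda^5$, w.h.p. there are a set $H$ of $N\ge0$ columns other than $\rho$, called hubs, and a digraph of links on $H$, such that:*

1. *every tree path with $\Lambda^2L$ nodes contains a hub;*
2. *each link from $x$ to $y$ is realized by a walk from $x$ to $y$, made of two tree paths with at most $\Lambda^2L$ nodes each, joined by at most one step of reduced cost at most $\Lambda^4/L$;*
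3. *these walks together visit each column at most $\Lambda^3$ times;*
4. *every $X\subseteq H$ with $|X|\le N/2$ has at least $|X|/2$ out-neighbors and at least $|X|/2$ in-neighbors outside $X$.*

PROOF. Take a heavy path decomposition [18], in which each tree path consists of at most $1+\log_2n$ pieces of heavy paths. Cut each heavy path into *strands* of $L$ nodes, discarding the remainder. Every tree path with $R=\kappa L$ nodes contains a strand.

Apply Lemma 6 with this $R$. Let the hubs be the first nodes $x$ of strands for which $I(x)=D_{2\Lambda R}(x)$ has mass at least $\beta$. Each path with $R$ nodes starting at a rich column contains a hub. This gives part 1 and $N\ge1/(\Lambda\beta)$. If $N=0$ we are done.

Hubs on a tree path are at least $L$ steps apart, so a column belongs to at most $3\kappa\Lambda$ sets $I(y)$. Each strand contains at least $L/(2\kappa)$ open rows.

Condition on the basis data, and put $\delta_0=\Lambda^4/L$. Let $a$ be open. By (6), using auxiliary randomness, we may arrange that the event $s_{aj}\le\delta_0$ contains $3\kappa\Lambda$ independent events, each of probability $1-\exp(-\delta_0\mu(j)/(3\kappa^3\Lambda))$. Reserve one for each $y$ with $j\in I(y)$.

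Link $x$ to $y$ if an event reserved for $y$ occurs at an open row of the strand of $x$. The links are independent and satisfy part 2. Each has probability at least $1-e^{-\Lambda/N}$, because

$$\frac{L}{2\kappa}\cdot\frac{\delta_0\beta}{3\kappa^3\Lambda}\ge\frac{\Lambda}{N}.$$

Thin the links to exactly that probability. W.h.p. all in-degrees and out-degrees are at most $3\Lambda$. A column is then visited at most $3\Lambda(1+3\kappa\Lambda)\le\Lambda^3$ times.

If part 4 fails for a set of size $k$, then in one direction it has no links with some $N/4$ other hubs. A union bound over the set and its neighbors bounds the probability by $2n^{2k}e^{-k\Lambda/4}$. Sum over $k\ge1$. □

Let $E(x)$ be the set of arcs with $s_{aj}\le x$. In the next theorem, $E$ and $v'$ may depend on the costs in any way.

THEOREM 2. *In either model, fix $0<\eta\le\Lambda$ and put $\varepsilon=\eta/\Lambda^{22}$. W.h.p. the following holds for all $E$ with $E(\eta)\subseteq E\subseteq E(3\eta)$. Suppose $v'$ is $\varepsilon$-balanced in $E$, and $c_{aj}-v'_j$ is the same on both arcs of every row of degree two in $E$. Then $\operatorname{osc}(v'-v)\le\eta/2$.*

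PROOF. Put

$$L=\lceil\Lambda^6/\eta\rceil,\quad W=\Lambda^2L,\quad \delta=\eta/\Lambda^2,\quad \gamma=\eta/\Lambda^{12},\quad \lambda=1/(20\delta).$$

Take hubs and links from Lemma 7. The extra steps of the links have reduced cost at most $\delta$, so they belong to $E$.

Let $U$ be the set of rows having an extra step in $E(3\eta)$. Call an extra step *dear* if its reduced cost is at least $2\gamma$, and *tiny* otherwise. The following two properties hold w.h.p.

(a) A tree path with at most $W$ nodes has at most $\Lambda^9$ rows in $U$. Indeed, rows belong to $U$ independently, with probability at most $3\kappa\eta$. This follows from (5), or is trivial if $3\eta>1/K$. Moreover $3\kappa\eta W\le6\kappa\Lambda^8$.

(b) No simple path consists of $\Lambda$ tiny steps, each preceded by a tree path with at most $W$ nodes. By (5), the expected number of such paths is at most $n(2\gamma\kappa W)^\Lambda\le n2^{-\Lambda}$.

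The rest of the proof is deterministic. Put $h=v'-v$, and let $Q\subseteq E$ be the flexible graph witnessing that $v'$ is $\varepsilon$-balanced. For $a\notin U$ we have $h_a=h_{\pi(a)}$. For $(a,k)\in Q$ and $(a,j)\in E$, it follows that

$$h_j-s_{aj}\le h_k-s_{ak}+\varepsilon\mathbf 1_U(a). \tag{9}$$

Taking $j=a$ shows that along any step $a\to k$ of $Q$,

$$h_k\ge h_a+s_{ak}-\varepsilon\mathbf 1_U(a). \tag{10}$$

Every column $a$ has a simple $Q$-path to $\rho$. To find one, regard a matching avoiding $a$ as an injective map and iterate it from $a$.

*Step 1. Blocks.* Cut a simple path or cycle of $Q$ into *blocks*, ending a block after each dear step and at each hub. The tails of the steps in a block form tree paths with at most $W$ nodes, separated by tiny steps. By (a) and (b), at most $\Lambda^{10}$ of these tails are in $U$.

By (10), the decreases of $h$ within a block total at most $\Lambda^{10}\varepsilon=\gamma$. A block ending with a dear step has a net increase of at least $\gamma$. Consequently:

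(c) Along a simple $Q$-path with no hub in its interior, the net decrease of $h$ is at most $\gamma$.

A $Q$-cycle without hubs has no dear step, since otherwise $h$ would increase across every block. It is therefore a single block, and its increases total at most $\gamma$.

Take a matching in $Q$ avoiding $\rho$, and regard it as a permutation $\omega$ of the other columns. Let $Y$ be the union of its cycles that contain hubs, including hubs that are fixed points. Let $\tau$ equal $\omega$ on $Y$ and the identity elsewhere. For rows $a\notin Y$, we have shown that $h_{\omega(a)}\le h_a+\gamma\mathbf 1_U(a)$. Thus (9) gives, for all $(a,j)\in E$,

$$h_j\le h_{\tau(a)}+s_{aj}+2\gamma\mathbf 1_U(a). \tag{11}$$

*Step 2. Variation along the cycles.* Fix either sign, and put

$$\phi_a=e^{\pm\lambda h_a},\qquad V_a=|\phi_{\tau(a)}-\phi_a|,\qquad \Phi=\sum_{x\in H}\phi_x.$$

We claim that

$$\sum_aV_a\le20\gamma\lambda\Phi=\Lambda^{-10}\Phi. \tag{12}$$

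Use the increasing function $\psi(z)=\pm e^{\pm\lambda z}$. Consider a block from $a$ to $b$ on a nontrivial cycle of $\tau$, and put $\Delta=\psi(h_b)-\psi(h_a)$. All values of $h$ on the block lie in $[h_a-\gamma,h_b+\gamma]$.

Suppose first that $h_b-h_a\ge\gamma$, and let $g=\max\{\psi'(h_a),\psi'(h_b)\}$. Then $\Delta\ge\gamma ge^{-\lambda\gamma}$, while the decreases of $\psi(h)$ total at most $\gamma ge^{\lambda\gamma}$. So the variation of $\psi(h)$ on the block is at most $4\Delta$.

Otherwise the block does not end with a dear step, so $b$ is a hub. The variation of $h$ is at most $3\gamma$, and that of $\psi(h)$ is at most $4\gamma\lambda\phi_b$.

Each hub ends at most one block, so blocks of the second kind contribute at most $4\gamma\lambda\Phi$. The increments $\Delta$ of all blocks sum to zero. Hence blocks of the first kind contribute at most four times this bound. This proves (12).

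*Step 3. The values at hubs are close.* Suppose $N>0$. By (a), the terms $s_{aj}+2\gamma\mathbf 1_U(a)$ along the walk of a link total at most $\delta+4\gamma\Lambda^9\le2\delta$. Note that $e^{-2\lambda\delta}>0.9$.

Apply (11) at each step of the walk of a link from $x$ to $y$. With the sum taken over the tails of these steps, we get

$$\phi_y\ge0.9\,\phi_x-\sum V_a\ \text{ for the minus sign},\qquad \phi_x\ge0.9\,\phi_y-\sum V_a\ \text{ for the plus sign}.$$

For the minus sign, let $\hat\phi_x$ be the maximum of $\phi$ over $x$ and its in-neighbors. For the plus sign, use out-neighbors. By (12) and part 3 of Lemma 7,

$$0.9\sum_{x\in H}\hat\phi_x\le\Phi+\Lambda^3\sum_aV_a\le1.1\,\Phi. \tag{13}$$

Let $\bar h$ be a median of $h$ on $H$, and put $\bar\phi=e^{\pm\lambda\bar h}$. For $z\ge\bar\phi$, at most $N/2$ hubs have $\phi_x>z$. Part 4 of Lemma 7 gives

$$\sum_{x\in H}\hat\phi_x\ge1.5\int_{\bar\phi}^\infty|\{x\in H:\phi_x>z\}|\,dz\ge1.5(\Phi-N\bar\phi).$$

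Together with (13), this yields $\Phi\le6N\bar\phi$. Using both signs,

$$|h_x-\bar h|\le\theta:=20\delta\ln(6n)\qquad\text{for all }x\in H.$$

*Step 4. The remaining columns.* Consider a tree path whose nodes, except possibly the last, avoid $Y$. It has at most $W$ nodes. By (11) and (a), $h$ has a net increase of at most $\delta$ along it.

From any column $a$, follow the tree to $Y\cup\{\rho\}$. Separately, follow a $Q$-path from $a$ to $H\cup\{\rho\}$ and apply (c). These two paths give

$$\min_{Y\cup\{\rho\}}h-\delta\ \le\ h_a\ \le\ \max_{Y\cup\{\rho\}}h+\gamma. \tag{14}$$

If $N=0$, then $Y$ is empty and the theorem follows.

Otherwise, apply (c) between a node of $Y$ and the preceding and following hubs on its cycle. This gives $|h-\bar h|\le\theta+\gamma$ on $Y$.

It remains to bound $h_\rho$. On a $Q$-path from a hub to $\rho$, apply (c) from the last hub, obtaining $h_\rho\ge\bar h-\theta-\gamma$. On the tree path from a hub to $\rho$, let $a$ be the last node in $Y$. By (11), $h_{\pi(a)}\le\bar h+\theta+3\gamma$, and hence $h_\rho\le\bar h+\theta+3\gamma+\delta$.

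Now (14) gives $\operatorname{osc}h\le2\theta+3\delta\le\eta/2$. □

Here, as throughout Sections 4–6, probabilities refer to the modified normal density. For the normal density itself, the failure probability in Theorem 2 is $O(n^{-10})$.

## 7. *The Running Time*

PROOF OF THEOREM 1. W.h.p. all entries satisfy $|c_{ij}|\le\ln n$. By (4), the invariant $\operatorname{osc}(v-v^*)\le\eta$ then holds initially. W.h.p. the conclusion of Theorem 2 also holds for all $O(\log n)$ values $\eta=2^{1-k}\ln n\ge n^{-8}$ with integer $k\ge0$.

Suppose the invariant holds at the start of a stage. Then $|s_{ij}(v)-s_{ij}(v^*)|\le\eta$, so Phase 1 produces

$$E(\eta)\subseteq E\subseteq E(3\eta).$$

Both arcs of a decided row are therefore tight for $v^*$. Hence the decided rows form a forest, and Phase 2 makes $v-v^*$ constant on each class, preserving the invariant. Both phases take polylogarithmic time by standard parallel operations on trees.

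The graph $G$ is flexible, since it contains the contracted optimal tree. Its costs lie in $[0,4\eta]$. Each of its rows has minimum zero, because a row minimizer for $v$ belongs to $E(\eta)$.

Let $p$ be any $\varepsilon$-balanced vector for $G$, where $\varepsilon=\eta/\Lambda^{22}$, and let $v'$ result from adding it to $v$. We check that $v'$ is $\varepsilon$-balanced in $E$. Given a column $j$, take a matching in $G$ that avoids the class of $j$ and uses arcs of reduced cost at most $\varepsilon$. It occupies one column of every other class. Within each class, the decided rows form a flexible tree. They can thus be matched so as to avoid the occupied column, or $j$ in the class of $j$.

Theorem 2 now gives $\operatorname{osc}(v'-v^*)\le\eta/2$, and hence $\operatorname{osc}p\le3\eta/2$. Since $p$ was arbitrary, Lemma 2 applies with $\Gamma=4\Lambda^{22}$. Phase 3 therefore takes time $\kappa^{O(1)}$ and establishes the invariant for the next stage.

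By (5), the probability that some extra step has reduced cost at most $6n^{-8}$ is $O(\kappa n^{-7})=O(n^{-6})$. Outside this event, all rows are decided by the last of the stages considered. Then $v=v^*$ up to a constant, and the final assignment is optimal by (1).

Including the change of density in Section 4, the total failure probability is $O(n^{-5})$. The sequential algorithm used on failure adds $O(n^{-2})$ to the expected time. □

The outliers of model (A) were used only to obtain the lower bound on hazard rates in Lemma 4. We leave open whether polylogarithmic time and near-linear work are possible for plain Gaussian noise with $1/\sigma$ polylogarithmic.
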